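# LaPrune Landscapes: Sharp Hardness Thresholds for Differentiable Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft top-$k$ mask lets a model choose its features by descent, but it also creates local minima. The LaPrune layer adds a nonconvex hardness constraint to the usual budget. We show that this constraint can remove every spurious minimum, and we determine exactly when it is guaranteed to do so. Consider a masked linear model with $n$ features, $m$ samples, a convex loss, and weight decay. Hardness fixes the effective mask size $N=(\sum_i p_i)^2/\sum_i p_i^2$. For $2k\le m\le n/2$, every local minimum is global if $N\ge m+1$, a convex relaxation is exact if $N\ge m$, and training is NP-hard if $k<N<m$. Both thresholds are exact. Under the budget alone, by contrast, all $\binom nk$ hard masks are strict local minima of generic least-squares problems. Support recovery under a Gaussian design has a matching transition at $N\approx m$, and slow annealing follows the global optimum beyond it.

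## Introduction

Differentiable feature selection replaces a search over subsets with continuous optimization. Each feature is multiplied by a mask entry, the mask is trained with the model, and the $k$ largest entries are kept at deployment.

Gradients do not by themselves remove the combinatorial difficulty. When a mask entry becomes small, weight decay shrinks the weight behind it, and the feature loses its first-order effect on the loss. A wrong subset can then be stable.

The LaPrune layer of Antczak et al. (2026a) fixes two quantities: the *budget* $\sum_i p_i=k$ and a normalized second moment $\gamma$, called the *hardness*. Its authors report that raising $\gamma$ gradually recovers more informative features than fixing it at a high value. Their theory concerns the shape of a single mask. We ask what hardness does to the training problem: how hard can the mask be before training becomes hard?

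For linear models, the answer is set by the number of samples $m$. As $\gamma$ rises from $0$ to $1$, the effective size $N$ falls from $n$ to $k$. When $2k\le m\le n/2$, it passes through three regimes.

| Effective size | Local minima | Global optimization |
|---|---|---|
| $N\ge m+1$ | all global | exact convex relaxation |
| $m\le N<m+1$ | can be spurious | exact convex relaxation |
| $k<N<m$ | can be spurious | NP-hard |

This paper provides:

- the exact hardness up to which every local minimum is global, for every budget and without assumptions on the data,
- the exact hardness up to which a convex relaxation is tight, with NP-hardness immediately above it in the sparse regime,
- a guarantee that slow annealing follows the global optimum from ridge regression to a lasso-type estimator,
- a sharp transition for Gaussian data, from recovery at every local minimum to local minima that contain no informative feature.

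## Related Work

**Differentiable Top-$k$ Layers.** Soft top-$k$ operators have been built from optimal transport (Xie et al. 2020), isotonic optimization (Sander et al. 2023), and Laplace distribution functions (Struski et al. 2025; Antczak et al. 2026b). Fixing both the $\ell_1$ and $\ell_2$ norms of a vector goes back to Hoyer (2004). These works construct and compute operators. Our subject is the objective obtained by training through one.

**Masks as Regularizers.** With weight decay, an $\ell_2$ constraint or penalty on the mask gives the lasso (Grandvalet 1998; Hoff 2017). Poon and Peyré (2021) prove that the penalized least-squares version has no spurious minima. An $\ell_1$ penalty on the mask gives a nonconvex $\ell_{2/3}$ regularizer. Yasuda et al. (2024) derive this and related regularizers, and identify the global minimizer when the associated group lasso has a unique solution with one active group. These are the closest results we know. Neither covers a mask with both norms fixed. The convexity in the squared mask that we use is standard in kernel learning (Micchelli and Pontil 2005).

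**Concave Constraints and Benign Landscapes.** For $q<1$, local minimizers of $\ell_q$-penalized least squares have at most $m$ nonzero entries (Chen, Xu, and Ye 2010), and $\ell_q$ minimization is NP-hard (Ge, Jiang, and Ye 2011). We borrow the dimension count behind the first result and the complementary variable pairs of the second. Our escape argument is related to the edge property of reverse convex programs (Hillestad and Jacobsen 1980). The form of our first theorem follows the rank thresholds for Burer–Monteiro factorization (Boumal, Voroninski, and Bandeira 2016; Waldspurger and Waters 2020).

**Background: Budget and Hardness.** Fix an integer $1\le k<n$ and put $a=k/n$. A *mask* is a vector $p\in[0,1]^n$ with sum $k$. Its hardness $\gamma$ and effective size $N$ are given by

$$
\kappa:=\sum_i p_i^2=\beta k,\qquad \beta=a+(1-a)\gamma,\qquad N=\frac{k^2}{\kappa}=\frac k\beta .
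$$

Let $\sigma$ be the Laplace distribution function. LapSum (Struski et al. 2025) maps scores $r$ to $p_i=\sigma((r_i-b)/t)$, with $t$ fixed and $b$ chosen to meet the budget. LaPrune also chooses $t$ to meet a prescribed $\gamma\in(0,1)$. For nonconstant scores there is at most one such $t$ (Antczak et al. 2026a, Theorem 1).

Taking $r=t\sigma^{-1}(p)$ shows that LapSum reaches every mask in $(0,1)^n$ and that LaPrune reaches every such mask of hardness $\gamma$. The latter are dense among all masks of hardness $\gamma$. Indeed, a small move toward the indicator of the $k$ largest entries raises the hardness, and a small contraction toward $a\mathbf 1$ restores it inside $(0,1)^n$. We therefore optimize over all masks of hardness $\gamma$, which includes the limits that training can approach.

## Masked Training: A Convex Function on a Level Set

Let $X\in\mathbb R^{m\times n}$ have columns $x_i$, let $L:\mathbb R^m\to\mathbb R$ be convex and differentiable, and let $\lambda>0$. The training objective is

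$$
\Phi(w,p)=L\big(X(p\odot w)\big)+\frac\lambda2\|w\|^2,\qquad \phi(p)=\min_w\Phi(w,p).
$$

Least squares means $L(z)=\frac12\|z-y\|^2$. Weight decay is needed because otherwise any positive mask could be absorbed into $w$. The optimal $w$ is unique and continuous in $p$, so the local minima of $\Phi$ and $\phi$ correspond.

**Squaring the Mask.** Put $\theta_i=p_i^2$, $f(\theta)=\phi(p)$, and $B(\theta)=\sum_i\sqrt{\theta_i}$. Hardness becomes a linear constraint, and the budget becomes a level set of the strictly concave function $B$. Define

$$
\mathcal D=\Big\{\theta\in[0,1]^n:\sum_i\theta_i=\kappa\Big\},\qquad
\mathcal C=\{\theta\in\mathcal D:B(\theta)\ge k\},\qquad
\mathcal M=\{\theta\in\mathcal D:B(\theta)=k\}.
$$

LaPrune training minimizes $f$ on $\mathcal M$. The larger sets $\mathcal C$ and $\mathcal D$ are convex. Minimizing on $\mathcal D$ is regularization by the squared $\kappa$-support norm (Argyriou, Foygel, and Srebro 2012; McDonald, Pontil, and Stamos 2016), which gives the lasso when $\kappa\le1$.

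**Lemma 1 (Flat Directions).** *Let $w$ be optimal for $p=\sqrt\theta$, and put $\alpha=-\nabla L(X(p\odot w))$ and $g_i=\langle x_i,\alpha\rangle$.*

1. *We have $w_i=p_ig_i/\lambda$. The function $f$ is convex and continuously differentiable, with $\partial_if=-g_i^2/(2\lambda)$.*
2. *Call $d$ flat if $\sum_i d_ig_ix_i=0$. For flat $d$, $f(\theta+sd)=f(\theta)$ whenever $\theta+sd\ge0$.*
3. *A set $F$ supports a nonzero flat $d$ with $\sum_i d_i=0$ if $|F|\ge m+2$, or if $|F|\ge m+1$ and $|g_i|$ is constant on $F$.*

All deferred proofs are in the Supplementary Materials.

**The Budget Alone.** At a binary mask $\mathbf 1_S$, Lemma 1 gives $\partial_i\phi=-\lambda w_i^2$ on $S$ and $\partial_i\phi=0$ elsewhere. Every mask $p$ thus satisfies

$$
\langle\nabla\phi(\mathbf 1_S),p-\mathbf 1_S\rangle\ge\frac\lambda2\Big(\min_{i\in S}w_i^2\Big)\|p-\mathbf 1_S\|_1 .
$$

Hence $\mathbf 1_S$ is a strict local minimum whenever its fitted weights are nonzero. For least squares with $(X,y)$ drawn from a density, this holds almost surely for all $\binom nk$ subsets. All of these minima lie in the closure of the range of LapSum, at every temperature.

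**Traps.** A local minimum is *spurious* if it is not global. A *trap* is a nonempty compact set $K\subset\mathcal M$ on which $f$ takes one nonoptimal value, such that all other points in some neighborhood of $K$ in $\mathcal M$ have larger values. A continuous descent path that starts close enough to a trap stays near it. By density, LaPrune outputs masks that close.

## Theoretical Analysis of the Training Landscape

Call an entry *fractional* if it lies in $(0,1)$. For $1\le q\le n$, let $\gamma_q$ be the least hardness of a mask with at most $q$ fractional entries. Then

$$
\gamma_q=1-\frac{j(q-j)/q}{k(n-k)/n},\qquad j=\min\{k,\,n-k,\,\lfloor q/2\rfloor\},\tag{1}
$$

and $1=\gamma_1>\dots>\gamma_n=0$. For $q\ge2k$, the condition $\gamma\le\gamma_q$ is equivalent to $N\ge q$.

**Local Minima for Arbitrary Data.** The first threshold is $\gamma_{m+1}$.

**Theorem 1 (Landscape Threshold).** *Let $1\le m<n$ and $0<\gamma<1$. If $\gamma\le\gamma_{m+1}$, every local minimum of $f$ on $\mathcal M$ is global, for all $X$, $L$, and $\lambda$. If $\gamma>\gamma_{m+1}$, some least-squares problem with $m$ samples has a trap.*

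A soft mask has so many fractional entries that it admits a flat direction. Moving along it preserves the objective and the second moment, and frees some budget by concavity of $B$. That budget can then be spent on a better feature.

**Convexity and NP-Hardness.** The convex relaxation remains exact for one more step.

**Theorem 2 (Tractability Threshold).** *Let $1\le m<n$ and $0<\gamma<1$.*

1. *The identity $\min_{\mathcal M}f=\min_{\mathcal C}f$ holds for all $X$, $L$, and $\lambda$ if and only if $\gamma\le\gamma_m$.*
2. *Let $n$, $k$, and a rational $\gamma$ be any functions of $m$ computable in time polynomial in $m$. Suppose that $2k\le m$, $2m\le n\le m^{O(1)}$, and $\gamma_m<\gamma<1$ for all large $m$. Then deciding whether $\min_{\mathcal M}f$ is at most a given rational is NP-hard, already for least squares with rational data and $\lambda=1$.*

For example, part 2 covers $N=m-m^{-10}$, while $N=m$ has an exact convex relaxation. In the positive statements of both theorems, $m$ may be replaced by the rank of a nonzero $X$.

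**Annealing Beyond the Threshold.** Traps need not lie near the path that annealing follows. Define the data-dependent hardness

$$
\gamma_\star=\inf\{\gamma\in(0,1]:\text{some minimizer of $f$ on $\mathcal D$ has }B\ge k\}.
$$

The set contains $1$. A point of $\mathcal D$ with $s$ nonzero entries has $B\le\sqrt{s\kappa}$, which is below $k$ when $N>s$. Thus $\gamma_\star$ is large when the lasso-type solutions are sparse.

A *$\delta$-stage* starts from a mask of a new hardness within distance $\delta$ of the previous output. It returns any local minimum at that hardness whose value is no larger than the starting value.

**Theorem 3 (Annealing Path).** *Let $m$ and $n$ be arbitrary, and suppose $\gamma_\star>0$.*

1. *For $0<\gamma<\gamma_\star$, the global minimizer is unique, has no zero entry, and is continuous in $\gamma$. As $\gamma\uparrow\gamma_\star$, its limit points minimize $f$ on $\mathcal D$.*
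2. *For each compact interval $I\subset(0,\gamma_\star)$ there is $\delta>0$ such that every sequence of $\delta$-stages in $I$, begun at a global minimizer with hardness in $I$, returns the global minimizer at every stage.*
3. *If $n\ge3$, $L$ is $C^2$, and the weights fitted at $p=a\mathbf 1$ are not all equal in magnitude, then there is only one local minimum for all sufficiently small $\gamma>0$.*

At $\gamma=0$ the mask is uniform and the penalty is ridge. Theorem 1 or part 3 supplies the initial global minimizer.

## Recovery Under a Gaussian Design

The counterexamples above are constructed. We now show that the threshold also governs random data, where the traps can be as wrong as possible.

Let $X$ have independent standard Gaussian entries. Let $v^*\in\{0,\pm1\}^n$ have support $T$ of size $k$, and use least squares with $y=Xv^*$. A mask *recovers* $T$ if $\min_{i\in T}p_i>\max_{i\notin T}p_i$.

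**Theorem 4 (Recovery Transition).** *Fix $\varepsilon\in(0,1)$. Consider deterministic parameter sequences with $0<\gamma<1$, $0<\lambda\le\beta$, and*

$$
k\to\infty,\qquad \frac kn\to0,\qquad \frac{m\sqrt k}{n}\to0,\qquad m\ge(2+\varepsilon)k\log\frac nk .
$$

*The following hold with probability tending to one.*

1. *If $m+1\le N\le m/\varepsilon$, every local minimum recovers $T$.*
2. *If $N\le(1-\varepsilon)m$, every global minimum recovers $T$, but there is a trap whose masks vanish on all of $T$.*
3. *With the data held fixed, $\gamma_\star\to1$ as $\lambda\downarrow0$.*

The sample size is the usual one for $\ell_1$ minimization. Parts 2 and 3 separate fixed hardness from annealing. At $\gamma=0.9$, for instance, the landscape contains a trap with no informative feature. For small enough weight decay, sufficiently slow annealing to the same hardness reaches the global minimum and recovers $T$.

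## Conclusion

The hardness of a LaPrune mask controls the difficulty of training as well as the shape of the output. For sparse linear selection, the relevant comparison is between the effective mask size and the number of samples. The results suggest starting a schedule at $\gamma\le\gamma_{m+1}$, where no local minimum is spurious, and raising it slowly.

**Limitations.** The analysis requires fixed features, a convex loss, and weight decay. It describes local minima and gives no convergence rate for gradient methods on the scores. The annealing step is not quantified, NP-hardness concerns exact optimization, and Theorem 4 assumes noiseless data with equal signal magnitudes. The feature-selection experiment of Antczak et al. (2026a) has $m>n$ and reports no weight decay, so our results are consistent with its outcome but do not establish its cause.

## References

- Antczak, J.; Wojciechowicz, J.; Struski, Ł.; and Tabor, J. 2026a. LaPrune: Controllable Differentiable Sparsity at Million Scale. arXiv:2608.04057.
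- Antczak, J.; et al. 2026b. Fast LapSum: Exact Differentiable Top-$k$ at Million Scale. arXiv:2608.06912.
- Argyriou, A.; Foygel, R.; and Srebro, N. 2012. Sparse Prediction with the $k$-Support Norm. *NeurIPS*.
- Boumal, N.; Voroninski, V.; and Bandeira, A. 2016. The Non-Convex Burer–Monteiro Approach Works on Smooth Semidefinite Programs. *NeurIPS*.
- Chen, X.; Xu, F.; and Ye, Y. 2010. Lower Bound Theory of Nonzero Entries in Solutions of $\ell_2$-$\ell_p$ Minimization. *SIAM J. Sci. Comput.*
- Davidson, K.; and Szarek, S. 2001. Local Operator Theory, Random Matrices and Banach Spaces. *Handbook of the Geometry of Banach Spaces*.
- Garey, M.; Johnson, D.; and Stockmeyer, L. 1976. Some Simplified NP-Complete Graph Problems. *Theor. Comput. Sci.*
- Ge, D.; Jiang, X.; and Ye, Y. 2011. A Note on the Complexity of $L_p$ Minimization. *Math. Program.*
- Grandvalet, Y. 1998. Least Absolute Shrinkage Is Equivalent to Quadratic Penalization. *ICANN*.
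- Hillestad, R.; and Jacobsen, S. 1980. Linear Programs with an Additional Reverse Convex Constraint. *Appl. Math. Optim.*
- Hoff, P. 2017. Lasso, Fractional Norm and Structured Sparse Estimation Using a Hadamard Product Parametrization. *Comput. Stat. Data Anal.*
- Hoyer, P. 2004. Non-negative Matrix Factorization with Sparseness Constraints. *JMLR*.
- McDonald, A.; Pontil, M.; and Stamos, D. 2016. New Perspectives on $k$-Support and Cluster Norms. *JMLR*.
- Micchelli, C.; and Pontil, M. 2005. Learning the Kernel Function via Regularization. *JMLR*.
- Poon, C.; and Peyré, G. 2021. Smooth Bilevel Programming for Sparse Regularization. arXiv:2106.01429.
- Sander, M.; et al. 2023. Fast, Differentiable and Sparse Top-$k$: A Convex Analysis Perspective. *ICML*.
- Struski, Ł.; Bednarczyk, M.; Podolak, I.; and Tabor, J. 2025. LapSum: One Method to Differentiate Them All. *ICML*.
- Tropp, J. 2015. Convex Recovery of a Structured Signal from Independent Random Linear Measurements. arXiv:1405.1102.
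- Waldspurger, I.; and Waters, A. 2020. Rank Optimality for the Burer–Monteiro Factorization. *SIAM J. Optim.*
- Xie, Y.; et al. 2020. Differentiable Top-$k$ with Optimal Transport. *NeurIPS*.
- Yasuda, T.; Axiotis, K.; Fu, G.; Bateni, M.; and Mirrokni, V. 2024. SequentialAttention++ for Block Sparsification. arXiv:2402.17902.

## Supplementary Materials

### Flat Directions and Fractional Entries

*Proof of Lemma 1.* Stationarity in $w$ gives $\lambda w_i=p_ig_i$. Write $z=X(p\odot w)$. Insert $L(z')\ge L(z)-\langle\alpha,z'-z\rangle$ into the objective at $\theta'$ and minimize over the weights:

$$
f(\theta')\ge L(z)+\langle\alpha,z\rangle-\frac1{2\lambda}\sum_i\theta_i'g_i^2,
$$

with equality at $\theta'=\theta$. Thus $f$ has a subgradient at every point, and this subgradient is continuous in $\theta$. This proves part 1.

For flat $d$, the inner product with $\alpha$ gives $\sum_i d_ig_i^2=0$. The weights $w_i'=\sqrt{\theta_i+sd_i}\,g_i/\lambda$ therefore have the same norm as $w$. They also produce the same $z$ and satisfy stationarity, which proves part 2.

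Flatness and zero sum are $m+1$ homogeneous linear equations. If $|g_i|$ is a nonzero constant on $F$, zero sum follows from flatness. If $g$ vanishes on $F$, flatness is automatic. This proves part 3. $\square$

*Proof of Equation (1).* Suppose a mask has exactly $q\ge2$ fractional entries. Their sum is an integer $j$ with $j\le k$ and $q-j\le n-k$. By Cauchy–Schwarz,

$$
\frac{k(n-k)}n(1-\gamma)=\sum_i p_i(1-p_i)\le\frac{j(q-j)}q,
$$

with equality exactly when the fractional entries are equal. The largest admissible right-hand side is the numerator in (1), and it is attained. It increases strictly with $q$, because $uv/(u+v)$ increases strictly in each positive argument. No mask has exactly one fractional entry, so $\gamma_1=1$. $\square$

### Escape and Realization Lemmas

**Lemma 2 (Escape).** *Suppose $\theta\in\mathcal M$ does not minimize $f$ on $\mathcal C$. Suppose also that, for some $d$ and all small $s>0$, the point $\theta^s=\theta+sd$ lies in $\mathcal D$ and satisfies $f(\theta^s)\le f(\theta)$ and $B(\theta^s)<k$. Then $\theta$ is not a local minimum on $\mathcal M$.*

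*Proof.* Let $\theta'$ be the midpoint of $\theta$ and a better point of $\mathcal C$. Then $f(\theta')<f(\theta)$, and $B(\theta')>k$ by strict concavity. Hence $(1-\tau)\theta^s+\tau\theta'\in\mathcal M$ for some $\tau\in(0,1)$, and concavity gives

$$
\tau\le\frac{k-B(\theta^s)}{B(\theta')-B(\theta^s)}\longrightarrow0\qquad(s\downarrow0).
$$

These points converge to $\theta$, and by convexity their values are below $f(\theta)$. $\square$

**Lemma 3 (Realization).** *Partition the features into $U,F,Z$. Let $A\in\mathbb R^{m\times F}$ have columns summing to one, and let $b\in\mathbb R^m$ have sum $\kappa-|U|$. Consider least squares with $\lambda=1$ and*

$$
X_F=A,\qquad x_i=2e_1\ \ (i\in U),\qquad X_Z=0,\qquad y=\mathbf 1+b+4|U|e_1 .
$$

*Then $f\ge(m+\kappa+3|U|)/2$ on $\mathcal D$, with equality exactly on*

$$
Q=\{\theta\in[0,1]^n:\theta_U=1,\ \theta_Z=0,\ A\theta_F=b\}.
$$

*Proof.* With $W=I+\sum_i\theta_ix_ix_i^\top$, the ridge formula gives

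$$
f(\theta)=\tfrac12y^\top W^{-1}y\ge\langle\mathbf 1,y\rangle-\tfrac12\mathbf 1^\top W\mathbf 1,
$$

with equality exactly when $W\mathbf 1=y$. Here $\langle\mathbf 1,y\rangle=m+\kappa+3|U|$, and

$$
\mathbf 1^\top W\mathbf 1=m+\kappa+3\sum_U\theta_i-\sum_Z\theta_i\le m+\kappa+3|U|.
$$

The last inequality is tight exactly when $\theta_U=1$ and $\theta_Z=0$. In that case $W\mathbf 1=y$ reads $A\theta_F=b$. $\square$

### Proof of the Landscape Threshold

**Below the threshold.** Let $\gamma\le\gamma_{m+1}$, and let $F$ be the set of fractional entries of a local minimum $\theta$. By the proof of (1), either $|F|\ge m+2$, or $|F|=m+1$ and $\theta$ is constant on $F$.

In the first case, take the direction $d$ of Lemma 1(3), with its sign chosen so that $\sum_F d_i/p_i\le0$. Along $d$, the function $f$ is constant and $B$ decreases strictly, by strict concavity.

In the second case, $B$ decreases strictly along every nonzero zero-sum direction supported on $F$. If $|g_i|>|g_j|$ for some $i,j\in F$, then $d=e_i-e_j$ also decreases $f$. Otherwise Lemma 1(3) supplies a zero-sum direction along which $f$ is constant.

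In each case, Lemma 2 shows that $\theta$ minimizes $f$ on $\mathcal C$, and hence on $\mathcal M$.

**Above the threshold.** Let $\gamma_{m+1}<\gamma<1$. Start from a mask attaining $\gamma_{m+1}$, and move toward a binary mask that agrees with its zeros and ones until the hardness is $\gamma$. The resulting $\theta$ has $m+1$ fractional entries, two of which satisfy $\theta_i<\theta_j$.

Apply Lemma 3 with $U,F,Z$ the sets of unit, fractional, and zero entries. Give columns $i$ and $j$ of $A$ the value $e_1$, give the others the values $e_2,\dots,e_m$, and put $b=A\theta_F$. On $Q\cap\mathcal M$, only $p_i$ and $p_j$ can vary, and their sum and sum of squares are fixed. So the only global minimizers are $\theta$ and the point obtained by exchanging these entries.

Take a closed ball around $\theta$ in which the $i$th entry stays below the $j$th. Replace $x_i$ by $(1+\eta)e_1$. For small $\eta>0$, uniform convergence places the minimizers of the new objective over the part of $\mathcal M$ in this ball in the ball's interior. The matrix $W$ is diagonal and $y_1>0$, so exchanging entries $i$ and $j$ strictly improves each of them. They form a trap. $\square$

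### Proof of the Tractability Threshold

**Exactness.** Let $\gamma\le\gamma_m$, and let $\theta$ minimize $f$ on $\mathcal C$. If $B(\theta)=k$, we are done. Otherwise $\theta$ is a local, hence global, minimizer on $\mathcal D$.

Let $\theta'$ be an extreme point of the compact convex set of minimizers on $\mathcal D$. By optimality, $|g_i|$ is constant on its fractional entries. By Lemma 1 and extremality, there are at most $m$ of them.

We claim that $B(\theta')\le k$. If not, lower the entries of $\sqrt{\theta'}$ toward zero one at a time, fractional entries first, until their sum is $k$. This gives a mask with at most $m$ fractional entries and hardness below $\gamma\le\gamma_m$, which is impossible. The segment from $\theta$ to $\theta'$ therefore meets $\mathcal M$, and it consists of minimizers.

**Failure of exactness.** Let $\gamma_m<\gamma<1$, so $m\ge2$. Take a mask attaining $\gamma_m$, and raise its $m$ fractional entries equally until the sum of squares is $\kappa$. Its square $\theta\in\mathcal D$ has $B(\theta)>k$. Lemma 3 with $A=I$ and $b=\theta_F$ makes it the unique minimizer on $\mathcal D$.

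**The reduction.** Deciding whether a graph $(V,E)$ has a cut with at least $\ell$ edges, where $1\le\ell\le|E|$, is NP-hard (Garey, Johnson, and Stockmeyer 1976). Put $m=2(|V|+2|E|)$, which we may assume is large. The hypotheses give $k<N<m$. Set

$$
\epsilon=\frac{m-N}{2m},\qquad \eta=2-\sqrt{1+\epsilon}-\sqrt{1-\epsilon}\in[\epsilon^2/4,\epsilon^2].
$$

For $\tau\in[0,1]$, let $u=\tau\kappa/m\le\frac12$. Let $b\in[0,1]^m$ have $m-k$ entries equal to $u$, followed by $k$ entries equal to $u+(1-\tau)\beta$. Its sum is $\kappa$. The first $m/2$ equations of $A\theta_F=b$ are

$$
\theta_i+\theta_{\bar i}=u\quad(i\in V),\qquad
\theta_{ij}-\epsilon(\theta_i-\theta_j)=u\quad(\text{each ordered adjacent pair }(i,j)).
$$

Each remaining equation sets one new variable equal to its entry of $b$. Every column sums to one, because the two orientations of an edge cancel. There are $m+|V|\le n$ variables, and we apply Lemma 3 with $U=\varnothing$.

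For $u>0$, the polytope $Q$ is an affine image of $[0,u]^V$. Its vertices correspond to cuts, and a vertex whose cut has $c$ edges satisfies

$$
B(\theta)-k=h(\tau)+\big(\ell-\tfrac12-c\big)\eta\sqrt u,\qquad
h(\tau):=\sum_i\sqrt{b_i}-\big(\ell-\tfrac12\big)\eta\sqrt u-k .
$$

Suppose that

$$
|h(\tau)|<\tfrac12\eta\sqrt u.\tag{2}
$$

Then $B<k$ at vertices with $c\ge\ell$, and $B>k$ at all others, including the empty cut. By concavity and continuity, $Q$ meets $\mathcal M$ exactly when some cut has at least $\ell$ edges. This is equivalent to $\min_{\mathcal M}f\le(m+\kappa)/2$.

**Choosing $\tau$.** We have $h(0)=k\sqrt\beta-k<0$. Since $k=\sqrt{\kappa N}$ and $m-\sqrt{mN}\ge m\epsilon>\ell\eta$,

$$
h(1)=\sqrt{\kappa/m}\,\Big(m-\sqrt{mN}-\big(\ell-\tfrac12\big)\eta\Big)>0 .
$$

Also $|h(\tau)-h(\tau')|\le2m|\tau-\tau'|^{1/2}$. Put $\mu=k(1-\beta)/2\le k(1-\sqrt\beta)$ and $\zeta=\epsilon^2\mu/(32m)$.

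Run bisection, evaluating $h$ to accuracy $\zeta/4$ and stopping when the computed value has modulus at most $\zeta/2$. In polynomial time this finds a rational $\tau$ with $|h(\tau)|\le\zeta$. Then

$$
k-\zeta\le\sum_i\sqrt{b_i}\le k\sqrt\beta+m\sqrt u,
$$

so $\sqrt u\ge\mu/(2m)$ and $\eta\sqrt u/2\ge2\zeta$. Thus (2) holds, and all data are rationals of polynomial size. $\square$

### Proof of the Annealing Path Theorem

**Part 1.** Let $0<\gamma<\gamma_\star$. A minimizer on $\mathcal C$ with $B>k$ would minimize $f$ on $\mathcal D$, contrary to the definition of $\gamma_\star$. So every minimizer on $\mathcal C$ has $B=k$. There is only one, since the midpoint of two would have $B>k$. Call it $\theta$. It is the unique minimizer on $\mathcal M$.

The values $\min_{\mathcal C}f$ and $\min_{\mathcal D}f$ are convex functions of $\kappa\in[k^2/n,n]$, so they are continuous for $\gamma\in(0,1]$. Compactness and uniqueness make $\theta$ continuous in $\gamma$. Continuity of the values also shows that the infimum defining $\gamma_\star$ is attained. The two values therefore agree at $\gamma_\star$, which proves the claim about limit points.

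Let $\psi$ minimize $f$ on $\mathcal D$, so $f(\psi)<f(\theta)$. Put $\bar\theta=(\kappa/n)\mathbf 1$, which has $B(\bar\theta)>k$. For small $s>0$, the positive vector $\psi'=(1-s)\psi+s\bar\theta$ has $f(\psi')<f(\theta)$. Optimality on $\mathcal C$ forces $B<k$ on the segment $(\theta,\psi']$. A zero entry of $\theta$ would give $B$ initial slope $+\infty$ on this segment, so there is none.

**Part 2.** The same segment gives $\langle\nabla B(\theta),\psi'-\theta\rangle\le0$, while concavity gives $\langle\nabla B(\theta),\bar\theta-\theta\rangle>0$. Hence

$$
\langle\nabla B(\theta),\psi-\theta\rangle<0.\tag{3}
$$

Define the *excess* of a mask as its value minus the optimum at its hardness. We claim that spurious minima with hardness in $I$ have excess at least some $e_0>0$.

Otherwise take spurious minima $\theta^j$ whose excess tends to zero, and minimizers $\psi^j$ on the corresponding sets $\mathcal D$. Along a subsequence, their hardness converges in $I$, with $\theta^j\to\theta$ and $\psi^j\to\psi$ as in part 1. By (3), the direction $\psi^j-\theta^j$ decreases $B$ for large $j$, and by convexity it does not increase $f$. Lemma 2 gives a contradiction.

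Excess is uniformly continuous on the compact set of masks with hardness in $I$. Choose $\delta$ so that it varies by less than $e_0$ over distance $\delta$. A stage that follows a global minimizer then starts and ends with excess below $e_0$, so its output is global. Induction completes the proof.

**Part 3.** The implicit function theorem and Lemma 1 show that $\phi$ is $C^2$. For small $\gamma$, the masks are $a\mathbf 1+\rho u$, where $\rho^2=\gamma k(1-a)$ and $u$ ranges over the unit sphere of $\mathbf 1^\perp$. As $\rho\to0$,

$$
\frac{\phi(a\mathbf 1+\rho u)-\phi(a\mathbf 1)}{\rho}\longrightarrow-\frac\lambda a\sum_i w_i^2u_i\qquad\text{in }C^2 .
$$

The limit is a nonzero linear function. Its only critical points on the sphere are a nondegenerate minimum and a nondegenerate maximum, and this persists under small $C^2$ perturbations. $\square$

### Proof of the Recovery Transition

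We use two published estimates.

- The singular values of a standard Gaussian $d_1\times d_2$ matrix, $d_1\ge d_2$, lie within $\sqrt{d_2}+t$ of $\sqrt{d_1}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001).
- With probability at least $1-e^{-t^2/2}$, every $h$ with $\|v^*+h\|_1\le k$ satisfies $\|Xh\|\ge\big(\sqrt{m-1}-\sqrt{2k\log(n/k)+2k}-t\big)\|h\|$. This is Gordon's inequality combined with the $\ell_1$ width bound (Tropp 2015, Proposition 3.3 and Equation (4.2)).

In Steps 1–3, positive constants $c,C$ depend only on $\varepsilon$, and all estimates hold with probability tending to one. In particular,

$$
\|Xv^*\|\le2\sqrt{mk},\qquad \|Xh\|\ge c\sqrt m\,\|h\|\quad\text{whenever }\|v^*+h\|_1\le k.\tag{4}
$$

Write $v=p\odot w$, and let $\mathcal D_S$ be the set of points of $\mathcal D$ supported in $S$.

**Step 1: Global minima recover $T$ when $N\le m/\varepsilon$.** Put $\rho=(1-N/n)^{-1/2}$. The mask $a\mathbf 1+\sqrt\gamma(\mathbf 1_T-a\mathbf 1)$ has hardness $\gamma$, and its squared entries on $T$ are at least $\gamma\ge\beta-a=\beta/\rho^2$. Using it with $v=v^*$ shows that every global minimum satisfies

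$$
\|X(v-v^*)\|^2+\lambda\|w\|^2\le\lambda N\rho^2.\tag{5}
$$

Thus $\|v\|_1\le\sqrt\kappa\,\|w\|\le\rho k$. Apply (4) to $h=v/\rho-v^*$, using $\lambda N\le k$ and $1-1/\rho\le N/n$:

$$
\|h\|\le C\Big(\sqrt{k/m}+N\sqrt k/n\Big)\to0 .
$$

Hence $|v_i|>|v_j|$ for all $i\in T$ and $j\notin T$.

If $p_i<p_j$, exchanging these entries at fixed $v$ lowers $\|w\|$. So $p_i\ge p_j$ for every such pair. A tie at $0$ is impossible because $v_i\ne0$, and a tie at $1$ would give $k+1$ unit entries. At a fractional tie, use $\partial_i\phi=-\lambda v_i^2/p_i^3$. The move $s(e_i-e_j)$ lowers $\phi$ by order $s$ and raises the second moment by $2s^2$. A contraction of order $s^2$ toward $a\mathbf 1$ restores the hardness, contradicting optimality.

Every global minimum therefore recovers $T$. Theorem 1 now gives part 1.

**Step 2: Uninformative features with an almost uniform fit.** Assume $N\le(1-\varepsilon)m$. Rescaling $y$ multiplies $f$ by a constant, so in Steps 2–5 we take $y=\sqrt m\,x_0$ with $x_0=Xv^*/\sqrt k$. This vector $x_0$ is standard Gaussian and independent of the columns outside $T$.

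Fix a small $\delta\le\varepsilon/16$, and put $s_1=\lceil(1-\varepsilon/2)m\rceil$ and $s_2=\lceil\delta m\rceil$. Let $S_1$ consist of the first $s_1$ indices outside $T$. The singular values of $H=[x_0,X_{S_1}]$ lie in $[c\sqrt m,3\sqrt m]$. Hence $R=y-X_{S_1}\mathbf 1$ satisfies $0<\|R\|\le5m$. Put $u=R/\|R\|$.

Let $S_2$ consist of the first $s_2$ further indices outside $T$ for which

$$
\zeta_i:=\langle x_i,u\rangle\in\big[\|R\|/s_2,\ \|R\|/s_2+1\big].
$$

Given $H$, each column qualifies independently with probability bounded below in terms of $\delta$. Enough columns qualify because $n/m\to\infty$.

Write $X_{S_2}=u\zeta^\top+G$. Given $H$ and all the $\zeta_i$, the columns of $G$ are independent standard Gaussians in $u^\perp$, so $\|G\|\le2\sqrt m$. For $S=S_1\cup S_2$, of size $s\le m$,

$$
\|y-X_S\mathbf 1\|\le s_2+2\sqrt{ms_2}\le C\sqrt\delta\,m.\tag{6}
$$

For any $h=(h_1,h_2)\in\mathbb R^{S_1}\times\mathbb R^{S_2}$, put $\omega=\langle\zeta,h_2\rangle/\|R\|$. Then

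$$
X_Sh=H\begin{pmatrix}\omega\sqrt m\\ h_1-\omega\mathbf 1\end{pmatrix}+Gh_2 .
$$

The orthogonal complement of the range of $H$ lies in $u^\perp$ and has dimension at least $\varepsilon m/4$. The projection of $G$ onto it has least singular value at least $c\sqrt m$, so $\sqrt m\|h_2\|\le C\|X_Sh\|$. The bounds on $G$ and $H$ then give $\sqrt m\big(\sqrt m|\omega|+\|h_1-\omega\mathbf 1\|\big)\le C\|X_Sh\|$. Therefore

$$
\|X_Sh\|\ge c\sqrt m\,\|h\|,\tag{7}
$$

with $c$ independent of $\delta$.

**Step 3: Every minimizer on $\mathcal D_S$ has $B>k$.** Compare such a minimizer with $\theta=(\kappa/s)\mathbf 1_S$ and $v=\mathbf 1_S$. By (6) and $\lambda/\kappa\le1/k$, its coefficients satisfy $\|y-X_Sv\|^2\le(C\delta+1/k)m^2$. By (6) and (7),

$$
\|v-\mathbf 1_S\|\le\eta\sqrt s,\qquad \eta=C\sqrt\delta .
$$

Comparing with the uniform $\theta$ at this same $v$ gives $\|w\|\le\sqrt{s/\kappa}\,\|v\|\le(1+\eta)s/\sqrt\kappa$. Hölder's inequality and $|x|^{2/3}\ge1-|x-1|$ give

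$$
\big(\|w\|\,B\big)^{2/3}\ge\sum_{i\in S}|v_i|^{2/3}\ge(1-\eta)s .
$$

For $\delta$ small enough in terms of $\varepsilon$, it follows that

$$
B\ge\frac{(1-\eta)^{3/2}}{1+\eta}\sqrt{\kappa s}>\sqrt{\kappa N}=k .
$$

**Step 4: A null event.** Almost surely, no $\theta\in\mathcal M$ with support $J\subset T^c$ and $|J|\le m$ minimizes $f$ on $\mathcal D_J$.

To see this, fix $J$, its fractional part $F$, and the signs of $g$ on $F$. Since $\gamma<1$, we have $|F|\ge2$. At such a minimizer $|g_i|$ is constant on $F$, and Lemma 1 gives

$$
X_J^\top y=g_J+\lambda^{-1}X_J^\top X_J(\theta\odot g)_J .
$$

The vector $p_F$ lies on a sphere of dimension $|F|-2$, possibly reduced to a point. The vector $g_J$ has $1+|J\setminus F|$ free parameters. For fixed $X_J$, the right side thus lies in a polynomial image of a manifold of dimension at most $|J|-1$, which is a null set. The left side is conditionally a nondegenerate Gaussian. A finite union proves the claim.

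**Step 5: The trap.** Here constants may depend on the data and on the point considered. The set $\{\theta\in\mathcal D_S:B\le k\}$ is compact, and it contains $\beta\mathbf 1_J$ for every $k$-subset $J$ of $S$. Let $K$ be the set of minimizers of $f$ on it, with value $f_K$. A point of $K$ with $B<k$ would minimize $f$ on $\mathcal D_S$, contrary to Step 3. So $K\subset\mathcal M$.

Fix $\theta^*\in K$. By Step 4, some $\psi\in\mathcal D$ supported within the support of $\theta^*$ has $f(\psi)<f_K$. Let $\theta\in\mathcal M\setminus K$ be near $\theta^*$, and put $\xi=\sum_{i\notin S}\sqrt{\theta_i}$. If $\xi=0$, then $f(\theta)>f_K$ by the definition of $K$.

If $\xi>0$, transfer the entries outside $S$, whose sum is at most $\xi^2$, to one fractional coordinate of $\theta^*$. This gives $\theta'\in\mathcal D_S$ with

$$
f(\theta')\le f(\theta)+C\xi^2,\qquad B(\theta')\le k-\xi+C\xi^2 .
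$$

Put $\theta''=(1-\tau)\theta'+\tau\psi$. Only entries in the support of $\theta^*$ can increase, and these are bounded away from zero. Hence $B(\theta'')\le B(\theta')+C\tau$. With $\tau=\xi/(2C)$ and $\theta$ close enough to $\theta^*$, we have $B(\theta'')\le k$, so

$$
f_K\le f(\theta'')\le f(\theta')-\tau\big(f(\theta')-f(\psi)\big)\le f(\theta)+C\xi^2-c\xi<f(\theta).
$$

The masks in $K$ vanish on $T$, so by Step 1 they are not global minima. Thus $K$ is a trap, which proves part 2.

**Step 6: The annealing range.** Fix data satisfying (4), with $y=Xv^*$. Comparison with $\theta=\beta\mathbf 1_T$ shows that every minimizer on $\mathcal D$ satisfies (5) with $\rho=1$, for every $\lambda$ and $\gamma$. Hence $\|v\|_1\le k$, and

$$
\|v-v^*\|\le C\sqrt{\lambda n/m},\qquad \|w\|^2\le k/\beta .
$$

If part 3 failed, there would be minimizers on $\mathcal D$ with $B\ge k$ along a sequence with $\lambda\to0$ and $\beta$ converging to a limit below $1$. Since $v\to v^*$ and $w_i^2=v_i^2/\theta_i$ on $T$, a limit point $\theta$ would satisfy

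$$
\sum_{i\in T}\frac1{\theta_i}\le\frac k\beta,\qquad\sum_i\theta_i=\beta k .
$$

Cauchy–Schwarz forces $\theta=\beta\mathbf 1_T$. Then $B(\theta)=k\sqrt\beta<k$, a contradiction. $\square$
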